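\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Os}{O^{*}}
\DeclareMathOperator{\Instab}{Instab}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{How the level sets of the density determine\\ the stability of the $k$-means algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what the stability of the actual $k$-means algorithm measures for a smooth density $f$ on the line, when the number $k$ of centers is large. The relevant clusters are the connected components of the level set $\{f\ge k^{-3}\}$. If this level is regular, two well spread initializations end in the same local optimum if and only if they put the same number of centers in each component. With $k$-means++ seeding, the algorithm is stable if and only if the level set is connected. In the connected case, under a tail condition, it finds the global optimum from every initialization, however many modes $f$ has. For a mixture of unit Gaussians with largest gap $\Delta$, the last spurious optimum disappears at $k=\exp((1+o(1))\Delta^2/24)$.
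\end{abstract}

\section{Introduction}

To choose the number of clusters by stability, one runs a clustering algorithm several times and checks whether the results agree. Which property of the distribution does this test? For an idealized $k$-means algorithm that always returns a global optimum, it tests whether that optimum is unique \citep{BLP06,BPS07}. This has little to do with the presence of clusters. The algorithm used in practice \citep{Lloyd82} stops in local optima, and for it no comparable criterion has been available.

\citet{BML09} proposed a mechanism by which the actual algorithm does respond to clusters. They call the list of the numbers of initial centers in the true clusters the \emph{configuration}. They conjecture that the algorithm preserves the configuration, that the configuration essentially determines the result, and that superfluous centers therefore cause instability; see also \citet[Conjecture 8]{Lux10}. For two Gaussians on the line, with two or three centers, they exhibit regions which the algorithm cannot leave. They do not show that such a region contains only one local optimum. They also point out that their approach gives no prediction when there are many centers.

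We treat the case of many centers in their setting, the line with unlimited data, but without a parametric model. The configuration picture turns out to be exact once the clusters are defined correctly. They are the density clusters of \citet{Har75}, at a height that depends on $k$:
\[
\text{\emph{with $k$ centers, the algorithm sees the connected components of }}\{x: f(x)\ge k^{-3}\}.
\]
Under the smoothness and regularity assumptions of Section~\ref{sec:notation} we prove the following for large $k$.
\begin{itemize}
\item Among well spread initializations, the regions of attraction are exactly the configurations with respect to these components (Theorem~\ref{thm:regions}).
\item With $k$-means++ seeding, the instability tends to $0$ if there is one component, and it is at least $1/4-o(1)$ if there are several (Theorem~\ref{thm:stability}).
\item If there is one component and the tails keep decaying, the algorithm has a single fixed point and reaches it from \emph{every} initialization (Theorem~\ref{thm:unique}).
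\end{itemize}
For example, take two unit Gaussians at a large distance $\Delta$, and $k=e^{\alpha\Delta^2}$ centers. For $0<\alpha<1/24$ there are at least $(1-o(1))k$ local optima and the algorithm is unstable. For $\alpha>1/24$ there is exactly one, and every initialization scheme is perfectly stable. So the conjectured instability is real, but it ends at a finite $k$, however well the clusters are separated.

The exponent has a simple explanation. At a fixed point the cell around $x$ has length roughly $1/(kf(x)^{1/3})$, as in the classical approximation of \citet{PD51}. A valley lower than $k^{-3}$ contains no center, so it interrupts the flow of centers, while a higher valley lets them pass. The difficulty is one of precision. In a valley slightly higher than $k^{-3}$, the relative error of the classical approximation is a small negative power of $k$. But moving one center across the valley changes the cell lengths by a relative amount of only $1/k$. To decide whether this creates a new local optimum, we have to solve the fixed point equations to all orders.

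Uniqueness of the fixed point is known for log-concave densities \citep{Fle64,Tru82,Kie83} and for some explicit families \citep{FP02}. The recent extension by \citet{BP25} still assumes log-concavity, which rules out several modes. For general smooth densities on an interval, \citet{DEJ06} prove convergence to some fixed point. \citet{CGI15} study the many-center limit of a related gradient flow for nearly uniform densities. \citet{QZC20} give necessary conditions on the local optima of mixtures whose separation is polynomial in the number of centers. To our knowledge, neither the level set criterion nor the disappearance of the spurious optima of $k$-means was known.

\section{Notation and assumptions}\label{sec:notation}

Let $\PP$ be a distribution on $\R$ with positive density $f=e^{-V}$. The objective function for centers $c_1<\dots<c_k$ is $W(c)=\int\min_j(x-c_j)^2f(x)\,dx$. We follow the \emph{boundaries} $b_j=(c_j+c_{j+1})/2$, with $b_0=-\infty$ and $b_k=+\infty$. Write $m(s,t)$ for the mean of $\PP$ conditioned on the \emph{cell} $[s,t]$, with $m(s,s)=s$. One step of $k$-means is the map
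\[
S(b)_j=\tfrac12\big(m(b_{j-1},b_j)+m(b_j,b_{j+1})\big),\qquad 1\le j<k,
\]
on ordered vectors $b_1\le\dots\le b_{k-1}$. The function $m$ is continuous and increasing in both arguments. For $s<t$ and $c=m(s,t)$,
\begin{equation}\label{eq:dm}
\partial_1m=\frac{f(s)(c-s)}{\PP[s,t]},\qquad \partial_2m=\frac{f(t)(t-c)}{\PP[s,t]}.
\end{equation}
We call $c-s$ and $t-c$ the \emph{radii} of the cell at $s$ and at $t$. The minimal matching distance of two clusterings is $1-\max_\pi\sum_j\PP(C_j\cap C'_{\pi(j)})$, where $\pi$ runs over permutations. The \emph{instability} $\Instab(k)$ is the expected distance between the limits of two independently initialized runs. A run without a limit may be assigned any clustering.

We let $k\to\infty$ along a sequence, and \emph{$f$ may depend on $k$}. We write $A\lesssim B$ if $A\le k^{o(1)}B$, and $A\approx B$ if $A\lesssim B\lesssim A$. The symbols $O(\cdot)$ and $\asymp$ hide only constant factors. Points, cells and fixed points also depend on $k$. A statement proved for every sequence of such objects holds uniformly for large $k$, since otherwise we could select a sequence of counterexamples.

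Put $U_\alpha=\{f\ge k^{-\alpha}\}$. Fix $\eps\in(0,1)$, $C_0\ge1$ and an integer $M\ge1$. The next two assumptions are in force in Sections~\ref{sec:notation}--\ref{sec:init}. Section~\ref{sec:examples} verifies them for several classes of densities.

\begin{assumption}[Smoothness]\label{ass:smooth}
The function $V$ is smooth, and for every fixed $n\ge1$ we have $\sup_{U_{3+\eps}}|V^{(n)}|\lesssim1$ and $\int|x|^nf\lesssim1$.
\end{assumption}

\begin{assumption}[The level $k^{-3}$ is regular]\label{ass:regular}
The set $U_{3+\eps}$ consists of $M$ disjoint compact intervals $I_1<\dots<I_M$, and each $I_i\cap U_{3-\eps}$ is a nonempty interval. The closures of the two remaining pieces of $I_i$ are called its \emph{flanks}. For each flank there is a number $\Lambda>0$ such that, on this flank,
\[
\Lambda\le|V'|\le C_0\Lambda,\qquad |V''|\le C_0\Lambda^2/\log k .
\]
\end{assumption}

Thus $M$ is the number of components of $\{f\ge k^{-3}\}$. No shape constraint is imposed outside the flanks. We call $I_i\cap U_{3-\eps/2}$ the \emph{core} of $I_i$. An \emph{edge point} is a point $x$ of a flank with $f(x)\approx k^{-3}$. On a flank, \emph{inward} is the direction in which $f$ increases. Finally, set
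\[
G(B)=\int_Bf^{1/3},\qquad Z_i=G(I_i).
\]

We record some consequences of the assumptions. A flank has length $\asymp(\log k)/\Lambda\gtrsim1$. So each $x\in I_i$ lies in an interval of length $\gtrsim1$ on which $f\ge f(x)/e$. Together with the moment bounds this gives
\begin{equation}\label{eq:basic}
f\lesssim1,\qquad \sup_{U_{3+\eps}}|x|\lesssim1,\qquad \Lambda\approx1,\qquad
\int_{\{f\le u\}}(1+x^2)f\lesssim u\quad(k^{-4}\le u\le1).
\end{equation}
For the last bound, split the integral at $|x|=k^\eta$ with $\eta>0$ arbitrary. Likewise, an interval $B\subset I_i$ has a subinterval of length $\gtrsim|B|$ on which $f\ge\max_Bf/e$. Hence
\begin{equation}\label{eq:G}
G(B)\approx|B|\max_Bf^{1/3},\qquad \int_B\dist(x,\partial B)^2f(x)\,dx\gtrsim G(B)^3 .
\end{equation}
In particular $k^{-1+\eps/3}\lesssim Z_i\lesssim1$. The cores together have probability $1-o(1)$, so their total $G$-measure is $\approx1$. For $x$ on a flank, the substitution $x\mapsto V(x)$ gives
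\begin{equation}\label{eq:Gflank}
G(\text{part of the flank outward of }x)\asymp\big(f(x)^{1/3}-k^{-1-\eps/3}\big)/\Lambda .
\end{equation}

\begin{definition}[Spread initialization]
Let $1\le L\lesssim1$. A set of $k$ distinct centers is \emph{$L$-spread} if it is contained in $\bigcup_iI_i$, meets every $I_i$, and has the following property: the $j$-th center from either end of $I_i$ cuts off at that end a piece of $G$-measure between $j/(Lk)$ and $Lj/k$. Its \emph{configuration} is $(k_1,\dots,k_M)$, where $k_i$ is the number of centers in $I_i$.
\end{definition}

Adding the two pieces cut off by one center, we get
\begin{equation}\label{eq:ki}
kZ_i/L\le k_i+1\le LkZ_i .
\end{equation}

\section{The barrier approach}\label{sec:barriers}

Following \citet{BML09}, we call a set of boundary vectors a \emph{stable region} if $S$ maps it into itself. In this section we build one for each configuration. Its walls are exact solutions of the fixed point equations which have too many or too few cells.

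\subsection{Cells on flanks and in gaps}

The mean of a cell moves to the left when the density is multiplied by a decreasing function. Consider a cell of length $\ell$ in a flank, with radii $r_{\rm in}$ and $r_{\rm out}$ at its inward and outward ends. Comparison with the exponential densities of rates $\Lambda$ and $C_0\Lambda$ gives
\begin{equation}\label{eq:flank}
r_{\rm in}\le\min(\ell/2,\,1/\Lambda);\qquad\quad
r_{\rm in}\asymp\ell\ \text{ and }\ r_{\rm out}-r_{\rm in}\asymp\Lambda\ell^2\quad\text{if }\Lambda\ell\le8 .
\end{equation}
The first bound uses only $|V'|\ge\Lambda$, and it also holds for unbounded cells.

For $1\le i<M$, take the two points with $f=k^{-3}$ on the facing flanks of $I_i$ and $I_{i+1}$. Let $\Gamma_i$ be the closed middle third of the interval between them. Put $\Gamma_0=\{-\infty\}$, $\Gamma_M=\{+\infty\}$ and $\delta_0=\eps/(9C_0)$.

\begin{lemma}[Outermost cells]\label{lem:edge}
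Let $b$ be an edge point on the right flank of $I_i$, let $y$ be the point of this flank with $f(y)=k^{-3-\delta_0}$, and let $z\in\Gamma_i$. Then $b<y\le z$ and $f\le f(y)$ on $[y,z]$. Moreover,
\[
\frac{\PP[y,z]}{\PP[b,y]}\lesssim k^{-\delta_0},\qquad m(b,z)-m(b,y)\lesssim k^{-\delta_0},\qquad
\frac1{2C_0\Lambda}\le m(b,z)-b\le\frac2\Lambda .
\]
The mirror statements hold on left flanks. The midpoint of two edge points on the facing flanks of $I_i$ and $I_{i+1}$ lies in $\Gamma_i$.
\end{lemma}

\begin{proof}
Measure distances from the point of the flank where $f=k^{-3}$. The outer end of the flank is at distance at least $\eps\log k/(C_0\Lambda)$. The point $y$ is at distance at most $\delta_0\log k/\Lambda$, and an edge point is at distance $o(\log k)/\Lambda$. The same holds on the facing flank. This proves the claims about positions and the bound on $f$.

We have $\PP[b,y]\approx k^{-3}$, while $\int_y^z(1+x^2)f\lesssim k^{-3-\delta_0}$ by \eqref{eq:basic}. This gives the first two estimates. Since $\Lambda(y-b)\to\infty$, comparison with exponentials shows that $m(b,y)-b$ lies between $(1-o(1))/(C_0\Lambda)$ and $1/\Lambda$. The third estimate follows.
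\end{proof}

By monotonicity of $m$, a cell is determined by one endpoint $x$, its radius $r$ at $x$, and the side of $x$ on which it lies. We use this in two situations.
\begin{enumerate}
\item[(a)] Let $x$ be in the core and $rf(x)^{1/3}\lesssim1/k$. Then $r\lesssim k^{-\eps/6}$, and $f$ is constant up to a factor $1+o(1)$ on $[x-3r,x+3r]$. So the cells on both sides exist and have length at most $k^{-\eps/7}$.
\item[(b)] Let $x\in I_i$ be outside the core and $r\le4/\Lambda$. By \eqref{eq:flank}, the inward cell exists, lies in the flank, has length at most $2r$, and has radius at most $r$ at its other end.
\end{enumerate}

\subsection{A nearly conserved quantity}

A \emph{chain} is a sequence $a_1<\dots<a_n$ in some $I_i$, with radii $r_j>0$, such that
\[
m(a_j,a_{j+1})=a_j+r_j=a_{j+1}-r_{j+1}\qquad(1\le j<n).
\]
Consecutive boundaries of a fixed point satisfy these equations. Put $\lambda_j=r_jf(a_j)^{1/3}$.

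\begin{lemma}[Cube root law]\label{lem:chain}
Suppose that $r_j\le4/\Lambda$ whenever $a_j$ is outside the core, where $\Lambda$ belongs to the flank of $a_j$. Suppose also that one of the $\lambda_j$, say $\lambda$, is $\lesssim1/k$. Then $\lambda_j\asymp\lambda$ and $G[a_j,a_{j+1}]\asymp\lambda$ for all $j$.
\end{lemma}

\begin{proof}
Consider a cell of length $\ell$ and midpoint $x$ on which $|V'|\le A$ and $|V''|\le A^2$, where $A\ell\le8C_0$. Its radii are $\asymp\ell$ and its mean is $x-V'(x)\ell^2/12+O(A^2\ell^3)$. Across the cell, $\log r$ therefore changes by $V'(x)\ell/3+O(A^2\ell^2)$, while $\frac13\log f$ changes by $-V'(x)\ell/3+O(A^2\ell^2)$. Thus
\begin{equation}\label{eq:onecell}
\log(\lambda_{j+1}/\lambda_j)=O(A^2\ell^2),\qquad G[a_j,a_{j+1}]\asymp\lambda_j .
\end{equation}
Call a cell \emph{short} if $\ell\le k^{-\eps/7}$, or if it lies in a flank and $\ell\le8/\Lambda$. Along any run of consecutive short cells, the errors in \eqref{eq:onecell} add up to $O(1)$. Indeed, cells of the first kind allow $A\lesssim1$ and contribute $\lesssim k^{-\eps/7}|I_i|=o(1)$. On a flank we take $A=C_0\Lambda$. Then \eqref{eq:flank} gives $\sum\Lambda^2\ell^2\asymp\Lambda\sum(r_{\rm out}-r_{\rm in})=O(1)$, because the last sum telescopes.

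Now move away from the given index, one cell at a time. As long as all cells crossed are short, $\lambda_j\asymp\lambda$ with fixed constants. The next cell is then short by (a) or (b), unless it points outward from a point outside the core. In that case it lies in the flank and both its radii are at most $4/\Lambda$, so it is short too.
\end{proof}

\begin{lemma}[Barriers]\label{lem:shot}
Let $\Lambda$ and $\Lambda'$ belong to the left and right flanks of $I_i$. For every $\lambda\approx1/k$ and every $r_1\in[1/(2C_0\Lambda),2/\Lambda]$ there is a chain $a_1<\dots<a_n$ with first radius $r_1$, running from an edge point of the left flank to an edge point of the right flank, such that
\[
G[\min I_i,a_j]\asymp j\lambda,\qquad n\asymp Z_i/\lambda,\qquad m(a_n,a_n+4/\Lambda')\le a_n+r_n .
\]
\end{lemma}

\begin{proof}
Choose $a_1$ on the left flank with $r_1f(a_1)^{1/3}=\lambda$. Continue the chain to the right, and stop at the first point to the right of the core where the last inequality holds. We check by induction that the next cell exists and that Lemma~\ref{lem:chain} applies. To the left of the core this follows from (b), and in the core from (a). To the right of the core, $r_j\le4/\Lambda'$ and $\lambda_j\asymp\lambda$ give $f(a_j)\gtrsim k^{-3}$. So $[a_j,a_j+4/\Lambda']$ lies in the flank, and unless we stop, the next cell exists and is shorter than $4/\Lambda'$.

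Every cell has $G$-measure $\asymp\lambda$, so we do stop. At that point $r_n\asymp1/\Lambda'$ by \eqref{eq:flank}, and hence $a_n$ is an edge point. By \eqref{eq:Gflank}, the two pieces of $I_i$ outside $[a_1,a_n]$ also have $G$-measure $\asymp\lambda$.
\end{proof}

\subsection{A stable region for each configuration}

Call an ordered vector $b$ \emph{anchored}, with configuration $(k_1,\dots,k_M)$, if two conditions hold. First, the \emph{gap boundary} $b_{k_1+\dots+k_i}$ lies in $\Gamma_i$ for $0\le i\le M$. Second, the $k_i-1$ \emph{inner boundaries} between two consecutive gap boundaries begin with an edge point of the left flank of $I_i$ and end with an edge point of its right flank. By Lemma~\ref{lem:edge}, exactly $k_i$ cell means then lie in $I_i$, and the outermost ones are edge points.

\begin{proposition}[Stable regions]\label{prop:trap}
For large $k$, the boundary vectors of all $L$-spread initializations with a given configuration lie in one compact convex stable region $\T$. All elements of $\T$ are anchored with this configuration.
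\end{proposition}

\begin{proof}
By \eqref{eq:Gflank}, the outermost centers in each $I_i$ of a spread initialization are edge points. So its gap boundaries lie in the sets $\Gamma_i$. Fix $i$. Denote the inner boundaries by $\beta_1,\dots,\beta_{k_i-1}$ and the adjacent gap boundaries by $\beta_0$ and $\beta_{k_i}$. Initially $G[\min I_i,\beta_j]$ lies between $j/(Lk)$ and $2Lj/k$.

Let $C_1$ be a large constant. Take from Lemma~\ref{lem:shot} a chain $a^-$ with $r_1=2/\Lambda$ and $\lambda=1/(C_1Lk)$. By \eqref{eq:ki} it has at least $k_i$ points. Take a second chain $a_1^+,\dots,a_n^+$ with $r_1=1/(2C_0\Lambda)$ and $\lambda=C_1L/k$, and append the edge point $a^+_{n+1}=a^+_n+4/\Lambda'$. By \eqref{eq:ki}, $n+2\le k_i$. Every spread initialization satisfies
\begin{equation}\label{eq:walls}
\beta_j\ge a_j^-\quad(1\le j<k_i),\qquad\quad \beta_j\le a_j^+\quad(1\le j\le n+1).
\end{equation}
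Let $\T$ consist of the ordered vectors whose gap boundaries lie in the $\Gamma_i$ and which satisfy, for every $i$, both \eqref{eq:walls} and the mirror inequalities built from the right end of $I_i$. This set is compact and convex. Its elements are anchored, because $a_1^-\le\beta_1\le a_1^+$, and similarly on the right.

Let $b\in\T$. By Lemma~\ref{lem:edge}, the gap boundaries of $S(b)$ lie in the $\Gamma_i$. The same lemma gives
\[
m(\beta_0,a_1^-)\ge a_1^--2/\Lambda,\qquad m(\beta_0,a_1^+)\le a_1^+-1/(2C_0\Lambda),\qquad \beta_{k_i}\ge a^-_{k_i}.
\]
Monotonicity of $m$ and the chain equations now show that $S$ preserves all lower bounds in \eqref{eq:walls}, and the upper bounds for $j<n$. For $j=n$ we also use the last inequality of Lemma~\ref{lem:shot}. For $j=n+1$ the new boundary is at most
\[
\tfrac12\big(m(a_n^+,a_{n+1}^+)+m(a_{n+1}^+,\beta_{k_i})\big)\le\tfrac12\big((a_{n+1}^+-2/\Lambda')+(a_{n+1}^++2/\Lambda')\big)=a^+_{n+1}.
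\]
The mirror inequalities are preserved in the same way.
\end{proof}

\section{The geometry of the regions of attraction}\label{sec:geometry}

A stable region could still contain many local optima. The next two theorems exclude this.

\begin{theorem}[The configuration determines the result]\label{thm:regions}
Let $1\le L\lesssim1$ and let $k$ be large. From every $L$-spread initialization, $k$-means converges to a strict local minimum of $W$, and no center ever leaves the interval $I_i$ in which it started. Two $L$-spread initializations have the same limit if and only if they have the same configuration.
\end{theorem}

\begin{theorem}[One component, one optimum]\label{thm:unique}
Let $M=1$, and assume that the bound $|V'|\ge\Lambda$ of each flank also holds on the half-line outward of it. Then for large $k$ the map $S$ has exactly one fixed point. It is the global optimum, and $k$-means converges to it from any $k$ distinct centers.
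\end{theorem}

Call a fixed point \emph{attracting} if the Jacobian $J$ of $S$ at this point has spectral radius less than $1$. We will show that every anchored fixed point is attracting. Section~\ref{sec:normal} finds a coordinate in which its boundaries are equally spaced, up to an error $k^{-10}$. Translation in this coordinate gives a positive vector which $J$ almost preserves. Section~\ref{sec:attract} bends this vector on the flanks to gain more than that error. Section~\ref{sec:conclude} concludes by a connectedness argument.

Note first that Lemma~\ref{lem:chain} applies to the inner boundaries of an anchored fixed point. Outside the core their radii are at most $2/\Lambda$, by \eqref{eq:flank} or Lemma~\ref{lem:edge} applied to the outward cell. At the first inner boundary $r\asymp1/\Lambda$ and $f\approx k^{-3}$. Hence
\begin{equation}\label{eq:apriori}
r_jf(b_j)^{1/3}\approx1/k,\qquad G[b_j,b_{j+1}]\approx1/k
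\end{equation}
for all inner boundaries, and for all cells between inner boundaries of the same $I_i$.

\subsection{Solving the fixed point equations to all orders}\label{sec:normal}

Fix $i$ and $\delta\in(0,\eps)$, and put
\[
D=I_i\cap U_{3-\delta},\qquad h=k^{-\delta/12},\qquad \rho(x,y)=e^{y+V(x)/3}.
\]
The set $D$ is an interval. A chain with $\log\lambda_j=y$ at the point $x$ has radius $\rho(x,y)$ there. We write $\psi=\Os(g)$ if $\psi$ and each of its partial derivatives of fixed order are $\lesssim g$ in absolute value, uniformly on the domain.

\begin{proposition}[Normal form]\label{prop:normal}
There is a function $\theta(x,H)=(1+\Os(h))/(2\rho(x,H))$, defined for $x\in D$ and $|H+\log k|\le\frac\delta{24}\log k$, with the following property. For every anchored fixed point there is a number $H$ with $e^H\approx1/k$ such that, with $v_j=1/\theta(b_j,H)$,
\begin{align}
\int_{b_j}^{b_{j+1}}\theta(x,H)\,dx&=1+O(k^{-10})&&\text{if }b_j,b_{j+1}\in D,\label{eq:count}\\
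(Jv)_j&=v_j+O(k^{-10})&&\text{if }b_{j-1},b_j,b_{j+1}\in D.\label{eq:jacobi}
\end{align}
\end{proposition}

\begin{proof}
We work on the larger rectangle $x\in I_i\cap U_{3-\delta/2}$, $|y+\log k|\le\frac\delta{12}\log k$. On it $k^{-2}\le\rho\le h$ and $\rho^{\pm1}=\Os(\rho^{\pm1})$. Each of the boundedly many steps below loses a margin of width $\lesssim h$, and we have a margin $\gtrsim1$ to spare. Fix $N$ with $h^N\le k^{-20}$.

\emph{The map from one boundary to the next.} For $0\le\ell\le3h$ we have $m(x,x+\ell)=x+\ell q(x,\ell)$, where
\[
q(x,\ell)=\frac{\int_0^1te^{V(x)-V(x+t\ell)}dt}{\int_0^1e^{V(x)-V(x+t\ell)}dt}=\Os(1),\qquad q(x,0)=\frac12,\qquad\partial_\ell q(x,0)=-\frac{V'(x)}{12}.
\]
The state $(x,y)=(a_j,\log\lambda_j)$ of a chain determines the next state $F(x,y)=(x',y')$ by
\[
\ell q(x,\ell)=\rho(x,y),\qquad x'=x+\ell,\qquad y'-y=\log\frac{1-q}{q}-\frac{V(x+\ell)-V(x)}3 .
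\]
The last expression and its derivative in $\ell$ vanish at $\ell=0$. Also $\partial_\ell(\ell q)=\frac12+o(1)$. The implicit function theorem and Taylor's formula therefore give
\begin{equation}\label{eq:F}
x'=x+2\rho+\Os(\rho^2),\qquad y'=y+\Os(\rho^2).
\end{equation}

\emph{An invariant.} We construct functions $H_n=y+\Os(h)$ such that $R_n:=H_n\circ F-H_n=\Os(\rho h^n)$. By \eqref{eq:F} we can take $H_1=y$. Given $H_n$, fix $x_0\in D$ and put
\[
\chi(x,y)=\int_{x_0}^x\frac{R_n(t,y)}{2\rho(t,y)}\,dt .
\]
As $|I_i|\lesssim1$, we have $\chi=\Os(h^n)$. Taylor's formula with integral remainder and \eqref{eq:F} yield
\[
\chi\circ F-\chi=2\rho\,\partial_x\chi+\Os(\rho^2h^n)=R_n+\Os(\rho h^{n+1}).
\]
So $H_{n+1}=H_n-\chi$ will do. Since $\partial_yH_N=1+o(1)$, we can use $x$ and $H=H_N$ as coordinates, and $y=H+\Os(h)$. In these coordinates $F$ reads
\begin{equation}\label{eq:FH}
x'=x+\ell(x,H),\qquad H'=H+\Os(h^N),\qquad \ell(x,H)=2\rho(x,H)(1+\Os(h)).
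\end{equation}

\emph{A coordinate that counts cells.} If $\psi(x,H)=\Os(h^n)$ with $n\ge0$, the substitution $t=x+s\ell$ shows that
\[
\int_x^{x+\ell(x,H)}\frac{\psi(t,H)}{2\rho(t,H)}\,dt=\psi(x,H)+\Os(h^{n+1}).
\]
Start with $\psi=1$, and repeatedly subtract from $\psi$ the amount by which the integral exceeds $1$. Each repetition gains a factor $h$. We obtain $\theta=(1+\Os(h))/(2\rho)$ with
\begin{equation}\label{eq:abel}
\int_x^{x+\ell(x,H)}\theta(t,H)\,dt=1+\Os(h^N).
\end{equation}

\emph{Application to a fixed point.} By \eqref{eq:apriori}, its boundaries in $D$ have states with $e^{H_N}\approx1/k$. By \eqref{eq:FH}, the corresponding values of $H_N$ differ by $\lesssim kh^N$. Let $H$ be one of them and put $g(x)=x+\ell(x,H)$. Then $|b_{j+1}-g(b_j)|\lesssim kh^N$. As $\theta\le k^2$, \eqref{eq:abel} gives \eqref{eq:count}.

Put $v=1/\theta(\cdot,H)=\Os(1)$. Differentiating \eqref{eq:abel} and multiplying by $v\cdot(v\circ g)$ gives $g'v=v\circ g+\Os(h^N)$. By \eqref{eq:FH}, the chain started in the state $(x,H)$ continues with the points $g(x)$ and $g(g(x))+\Os(h^N)$. Since $m=\Os(1)$ on cells of length at most $3h$, it follows that
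\[
m(x,g(x))+m(g(x),g(g(x)))-2g(x)=\Os(h^N).
\]
Apply $v(x)\frac d{dx}$ to this identity. Up to $\Os(h^N)$, this operator sends $x$, $g(x)$ and $g(g(x))$ to the values of $v$ at these three points. Set $x=b_{j-1}$ and replace the other two points by $b_j$ and $b_{j+1}$, at a cost $\lesssim kh^N$. The result is \eqref{eq:jacobi}.
\end{proof}

\subsection{Anchored fixed points are attracting}\label{sec:attract}

\begin{proposition}[No saddle points]\label{prop:attract}
For large $k$, an anchored fixed point is attracting.
\end{proposition}

\begin{proof}
For a vector $v$, call $\partial_1m\,v_j+\partial_2m\,v_{j+1}$ the \emph{response} of the cell $[b_j,b_{j+1}]$. An infinite endpoint contributes $0$. Then $(Jv)_j$ is the average of the responses of the two cells at $b_j$. If $u$ is an affine function and $c=m(s,t)$, then \eqref{eq:dm} and integration by parts give
\begin{equation}\label{eq:affine}
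\partial_1m\,u(s)+\partial_2m\,u(t)=\frac{\big[(x-c)uf\big]_s^t}{\PP[s,t]}=u(c)-\Cov_{[s,t]}(x,uV').
\end{equation}

We now construct a positive vector $v$. In each $I_i$, apply Proposition~\ref{prop:normal} with $\delta=\delta_0$ and use its values $v_j$ on $D$. We describe the extension to the right of $D$; the one to the left is its mirror image. Let $b_p$ be the last boundary in $D$. By \eqref{eq:apriori}, both $v_p$ and $\ell=b_p-b_{p-1}$ are $\approx k^{-\delta/3}$. Put
\[
u(x)=v_p\big(1+\Lambda(x-b_p)/6\big),
\]
and set $v_j=u(b_j)$ at the remaining inner boundaries to the right. At a finite gap boundary, evaluate the affine function of each of the two facing flanks at the adjacent center on its side, and let $v_j$ be the average of the two values. All these new entries are $\approx k^{-\delta/3}$.

Let $y$ be as in Lemma~\ref{lem:edge}. On $[b_{p-1},y]$ we have $0<u/u'\le(2\delta\log k+7)/\Lambda$. Assumption~\ref{ass:regular} and $\delta\le1/(9C_0)$ thus give $(uV')'\ge u'\Lambda/2$. Hence
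\begin{equation}\label{eq:cov}
\Cov_{[s,t]}(x,uV')\ge\tfrac12u'\Lambda\Var_{[s,t]}(x)\qquad\text{for }[s,t]\subset[b_{p-1},y].
\end{equation}
By \eqref{eq:affine}, a cell between inner boundaries to the right of $b_p$ has response at most $u(c)$, where $c$ is its center.

The same holds for the outermost cell $[b,z]$. To see this, apply \eqref{eq:affine} and \eqref{eq:cov} to $[b,y]$. The conditional density on $[b,y]$ is $\lesssim1$, so its variance is $\gtrsim1$, and we get
\[
u(m(b,y))-\partial_1m(b,y)\,u(b)\gtrsim k^{-\delta/3}.
\]
By Lemma~\ref{lem:edge} and \eqref{eq:dm}, replacing $y$ by $z$ changes the left side by $\lesssim k^{-4\delta/3}$. The contribution of the endpoint $z$ to the response is also $\lesssim k^{-4\delta/3}$, since $\partial_2m(b,z)\lesssim k^{-\delta}$.

Every boundary is the midpoint of the two adjacent centers. Therefore $(Jv)_j\le v_j$ at all boundaries outside the intervals $D$, including the gap boundaries.

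At $b_p$ there is a gain. On $[b_{p-1},b_p]$ the logarithmic derivative of $1/\theta$ is $V'/3+\Os(h)\ge\Lambda/4$, while that of $u$ is at most $\Lambda/5$. So $u(b_{p-1})-v_{p-1}\gtrsim\ell v_p$. As $\partial_1m=\frac12+o(1)$ on this cell, \eqref{eq:affine} and \eqref{eq:cov} give
\begin{equation}\label{eq:gain}
(v-Jv)_p\gtrsim k^{-2\delta/3}.
\end{equation}

It remains to weigh this gain against the errors in \eqref{eq:jacobi}. Put $\pi_j=f(b_j)r_j$, where $r_j$ is the common radius of the two cells at $b_j$. By \eqref{eq:dm}, $J$ is tridiagonal with nonnegative entries, and
\[
\pi_jJ_{j,j+1}=\pi_{j+1}J_{j+1,j}=\frac{\pi_j\pi_{j+1}}{2\,\PP[b_j,b_{j+1}]}>0.
\]
So $J$ is self-adjoint for the scalar product with weights $\pi$. For any vector $\xi$, expanding the squares gives
\begin{equation}\label{eq:form}
\langle\xi v,(\mathrm{Id}-J)\xi v\rangle_\pi=\sum_j\pi_jv_j(v-Jv)_j\,\xi_j^2+\sum_j\pi_jJ_{j,j+1}v_jv_{j+1}(\xi_{j+1}-\xi_j)^2,
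\end{equation}
where $\xi v$ is the entrywise product. Negative terms occur only inside the intervals $D$. Fix one of them and let $Q=\xi_p^2+\sum(\xi_{j+1}-\xi_j)^2$, summed over the cells in $D$. By \eqref{eq:apriori}, the coefficients of these squared differences in \eqref{eq:form} are $\approx f(b_j)r_j^3\approx k^{-3}$. By \eqref{eq:gain}, the coefficient of $\xi_p^2$ is $\gtrsim k^{-3-\delta/3}$. So these terms contribute at least $k^{-4}Q$.

On the other hand, $\pi_jv_j\le1$ and $\xi_j^2\le kQ$ for $b_j\in D$, the latter by the Cauchy--Schwarz inequality. By \eqref{eq:jacobi}, the negative terms total $O(k^{-8})Q$. Hence \eqref{eq:form} is nonnegative, and it vanishes only if $\xi$ is constant and $\xi_p=0$. All eigenvalues of $J$ are therefore less than $1$. Since $J$ has nonnegative entries, its spectral radius is one of them.
\end{proof}

\subsection{From local to global convergence}\label{sec:conclude}

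\begin{lemma}\label{lem:connected}
Every fixed point of $S$ has distinct boundaries, and every attracting one gives a strict local minimum of $W$. Let $\T$ be a nonempty closed convex stable region in which all orbits are bounded and all fixed points are attracting. Then $\T$ contains exactly one fixed point, and all orbits in $\T$ converge to it.
\end{lemma}

\begin{proof}
Let $c$ be the vector of cell means of $b$, and put $E(b)=\sum_j\int_{b_{j-1}}^{b_j}(x-c_j)^2f$. Then $E(b)\ge W(c)\ge E(S(b))$. If the boundaries are distinct, the first inequality is strict unless $S(b)=b$. If they are not, some cell $[s,s]$ is adjacent to a cell of positive length. The points of the latter near $s$ are closer to the center $s$ than to their own, so the inequality is strict again. Hence fixed points have distinct boundaries, and the continuous function $E$ decreases strictly at all other points. In particular, every limit point of an orbit is fixed.

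Centers close to an attracting fixed point converge to it. Along the way $W$ decreases, strictly if the centers move at all. This gives the strict local minimum.

An orbit in $\T$ has a limit point. This is an attracting fixed point, so the orbit converges to it. The regions of attraction thus partition the connected set $\T$ into relatively open sets, and there can be only one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regions}]
Apply Proposition~\ref{prop:attract} and Lemma~\ref{lem:connected} to the region of Proposition~\ref{prop:trap}. All iterates, and the limit, have the initial configuration. So different configurations give different limits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
By \eqref{eq:flank}, the vector $\bar b_j=A+2j/\Lambda$ satisfies $S(\bar b)\le\bar b$ for all large $A$. Together with its mirror image, this shows that all orbits are bounded. We claim that every fixed point is anchored. Then Lemma~\ref{lem:connected} applies to the set of all ordered vectors. The fixed point is the global optimum because $W$ decreases along every orbit.

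Take a fixed point. By \eqref{eq:flank}, each boundary outside the core has radius at most $1/\Lambda$. As in (b), its inward cell has length at most $2/\Lambda$.

Suppose that some boundary has $f\le k^{-3-\eta}$ for a fixed $\eta\in(0,\eps/2)$, say to the right of the core. Stepping inward, we find such a boundary in $I_1$, and there $\lambda_j\lesssim k^{-1-\eta/3}$. By Lemma~\ref{lem:chain}, all cells between boundaries in $I_1$ have $G$-measure $\lesssim k^{-1-\eta/3}$. By (a) and (b), the leftmost boundary in $I_1$ lies to the left of the core. So these cells cover the core, which has $G$-measure $\approx1$. This takes more than $k$ cells, a contradiction. Hence all boundaries lie in $I_1$ and have $f\gtrsim k^{-3}$.

One of the $k-2$ bounded cells has $G$-measure $\lesssim1/k$. By \eqref{eq:G}, $\lambda_j\lesssim1/k$ at its ends, and by Lemma~\ref{lem:chain} this holds for all $j$. The cell to the right of $b_{k-1}$ is unbounded, so (a) and (b) force $b_{k-1}$ to lie to the right of the core. Its radius is at least $m(b_{k-1},b_{k-1}+1/\Lambda)-b_{k-1}\gtrsim1$. Thus $f(b_{k-1})\lesssim k^{-3}$, and $b_{k-1}$ is an edge point. By symmetry so is $b_1$.
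\end{proof}

\section{The $k$-means++ initialization and its analysis}\label{sec:init}

The $k$-means++ scheme of \citet{AV07} draws the first center from $f$. It draws each further center from the density proportional to $d(x)^2f(x)$, where $d(x)$ is the distance from $x$ to the centers chosen so far.

\begin{theorem}[Stable if and only if connected]\label{thm:stability}
Initialize $k$-means by $k$-means++. If $M=1$, two independent runs have the same limit with probability $1-o(1)$, and so $\Instab(k)\to0$. If $M\ge2$, their limits are at minimal matching distance at least $1/4-o(1)$ with probability $1-o(1)$, and so $\liminf\Instab(k)\ge1/4$.
\end{theorem}

The proof has three steps. The initial centers are spread (Section~\ref{sec:spread}). Their configuration fluctuates (Section~\ref{sec:fluct}). Even a fluctuation of size $k^\kappa$, for a small $\kappa>0$, puts the two final grids of boundaries out of phase (Section~\ref{sec:phase}). We write w.h.p.\ for ``with probability $1-o(1)$''.

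\subsection{The initial centers are spread}\label{sec:spread}

\begin{proposition}\label{prop:spread}
W.h.p.\ the following holds at every stage with between $k/2$ and $k$ centers. All centers have $f\gtrsim k^{-3}$. For all points $x\in I_i$ and all intervals $B\subset I_i$,
\begin{equation}\label{eq:seeds}
d(x)\lesssim\frac1{kf(x)^{1/3}},\qquad\quad 1+\#\{\text{centers in }B\}\approx1+kG(B).
\end{equation}
The hidden factors are deterministic. In particular, there is $L\lesssim1$ such that the output is w.h.p.\ $L$-spread.
\end{proposition}

\begin{proof}
We run the scheme in continuous time. Draw the first center at time $0$. Take a Poisson process of points $(x,t,u)\in\R\times(0,\infty)^2$ with intensity $f(x)\,dx\,dt\,du$. At time $t$, accept $x$ as a center if $u\le d_t(x)^2$, where $d_t$ is the distance to the earlier centers. The accepted points have the law of $k$-means++. Fix $\eta\in(0,\eps/10)$. W.h.p.\ the first center lies in $U_1$, so that $d_t(x)\lesssim1+|x|$ at all times.

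An interval $B\subset I_i$ contains a center once a point with $x\in B$ and $u\le\dist(x,\partial B)^2$ has arrived. By \eqref{eq:G}, it is still empty at time $t$ with probability at most $\exp(-k^{-o(1)}tG(B)^3)$. For each dyadic $t\in[1,k^4]$, cut $I_i$ into pieces of $G$-measure $k^\eta t^{-1/3}/4$ and a remainder, and take a union bound. We find that w.h.p., for all $t\in[1,k^4]$,
\begin{equation}\label{eq:hit}
\text{every interval $B\subset I_i$ with $G(B)\ge k^\eta t^{-1/3}$ contains a center at time $t$.}
\end{equation}
For $x\in I_i$, the points of $I_i$ closer to $x$ than $d_t(x)$ form an interval of length $\gtrsim d_t(x)$ without centers. So \eqref{eq:G} and \eqref{eq:hit} give
\begin{equation}\label{eq:dt}
d_t(x)\lesssim k^\eta(tf(x))^{-1/3},
\end{equation}
which is trivially true for $t<1$ as well. Hence the points accepted in $\bigcup_iI_i$ by time $T\le k^4$ are among those with $u\le k^{3\eta}(tf(x))^{-2/3}$. The positions of the latter form a Poisson process of intensity $3k^{3\eta}T^{1/3}f^{1/3}$.

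By \eqref{eq:hit}, there are at least $k$ centers at time $k^{3+4\eta}$. By \eqref{eq:basic}, w.h.p.\ no center has arrived in $\{f\le k^{-3-5\eta}\}$ by then. By the Poisson bound, w.h.p.\ there are fewer than $k/2$ centers at time $k^{3-10\eta}$. Between these two times, \eqref{eq:hit} shows that each interval $B\subset I_i$ with $kG(B)\ge k^{5\eta}$ contains a center. A Poisson tail bound on pieces of $G$-measure $1/k$ shows that w.h.p.\ every $B$ contains at most $k^{5\eta}(1+kG(B))$ centers.

Let $\eta$ tend to $0$ slowly. Together with \eqref{eq:dt}, we obtain \eqref{eq:seeds} and the bound on $f$. By that bound and \eqref{eq:Gflank}, the piece $B$ cut off by the $j$-th center has $kG(B)\gtrsim1$. So \eqref{eq:seeds} gives $kG(B)\approx j$.
\end{proof}

\subsection{The configuration fluctuates}\label{sec:fluct}

\begin{proposition}\label{prop:fluct}
If $M\ge2$, the configurations of two independent initializations satisfy $|k_i-k_i'|\ge k^{\eps/30}$ for all $i$, w.h.p.
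\end{proposition}

\begin{proof}
Fix $i$. Let $A$ be whichever of $I_i$ and $\bigcup_{l\ne i}I_l$ has the smaller $G$-measure, and put $Z=G(A)\gtrsim k^{-1+\eps/3}$. Set $\gamma=\eps/10$ and $n=\lceil k^\gamma/Z\rceil\le k/2$. Condition on the first $k-n$ centers, and assume that they satisfy the conclusions of Proposition~\ref{prop:spread}.

Call $\int_Bd^2f$ the cost of $B$. By \eqref{eq:seeds}, a set $B\subset I_l$ has cost $\lesssim k^{-2}G(B)$. The centers cut $I_l$ into $\lesssim kZ_l$ pieces, so \eqref{eq:G} and H\"older's inequality show that its cost is $\approx k^{-2}Z_l$. The complement of $U_{3+\eps}$ has cost $\lesssim k^{-3-\eps}$. So the probability $p$ that the next center falls in $A$ satisfies $p\approx Z$ and $1-p\approx1$.

By the same bounds, each of the intervals into which the centers cut $\R$ has cost $\lesssim k^{-3}$. A new center changes $d$ only on the interval in which it falls. Over the last $n$ steps, the relative change of the total cost is therefore $\lesssim n/k\lesssim k^{\gamma-\eps/3}$. At most $2M$ of the intervals meet both $A$ and its complement. So, as long as $A$ has received at most $k^{3\gamma/2}$ new centers, the relative change of its cost is $\lesssim k^{3\gamma/2}/(kZ)\lesssim k^{3\gamma/2-\eps/3}$. During this time, the conditional probability that a center falls in $A$ differs from $p$ by $\lesssim pk^{3\gamma/2-\eps/3}$.

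Couple these steps with independent Bernoulli($p$) trials. Since $np\approx k^\gamma$, the trials have fewer than $k^{3\gamma/2}$ successes w.h.p. The probability of a disagreement before that many successes is $\lesssim k^{5\gamma/2-\eps/3}=k^{-\eps/12}$. So the number of new centers in $A$ is within $o(1)$, in total variation, of a binomial variable of variance $\approx k^\gamma$. Such a variable lies in any given interval of length $2k^{\gamma/3}$ with probability $\lesssim k^{-\gamma/6}$. Finally, w.h.p.\ the total number of centers in $A$ is $k_i$ or $k-k_i$, according to the choice of $A$.
\end{proof}

\subsection{Different configurations give distant clusterings}\label{sec:phase}

\begin{proposition}\label{prop:phase}
Fix $\kappa\in(0,\eps)$. Two anchored fixed points with $|k_i-k_i'|\ge k^\kappa$ for all $i$ are at minimal matching distance at least $1/4-o(1)$.
\end{proposition}

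\begin{proof}
Fix a matching of the cells and an index $i$. Say $k_i'>k_i$, and call the two clusterings of $I_i$ coarse and fine. Apply Proposition~\ref{prop:normal} with $\delta=\kappa$, and let $H$ and $H'$ be the two resulting numbers. By \eqref{eq:apriori}, the number of inner boundaries outside $D$ is $\lesssim kG(I_i\setminus D)\lesssim k^{\kappa/3}$. So \eqref{eq:count} gives
\[
k_i=\int_D\theta(x,H)\,dx+O(k^{\kappa/2}),
\]
and likewise for $k_i'$. We have $\partial_H\log\theta=-1+\Os(h)$ and $H-H'=o(\log k)$. Therefore, uniformly on $D$,
\[
\theta(x,H')/\theta(x,H)=1+(1+o(1))\sigma,\qquad\text{where }\sigma=e^{H-H'}-1 .
\]
Comparing the two counts shows that $\sigma\ge k^{\kappa-1}/2$.

Cut $D$ into windows of length $k^{-\kappa/2}$. Discard the remainder, and all windows on which $f<k^{-\kappa/2}$ throughout. By \eqref{eq:basic}, the windows kept for all $i$ have total probability $1-o(1)$. It suffices to show that a fraction $1/4-o(1)$ of each of them is mismatched. A window contains $n\gtrsim k^{1-2\kappa/3}$ coarse cells, so $n\to\infty$ and $n\sigma\to\infty$.

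Use the coordinate $t=\int^x\theta(\cdot,H')$. In it, the density of $\PP$ on the window is constant up to a factor $1+o(1)$. By \eqref{eq:count}, after a shift, the fine boundaries are the integers, up to an error $O(k^{-9})$ which we can ignore. Write the coarse boundaries as $j+\psi_j$. Then $\sigma_j:=\psi_{j+1}-\psi_j=(1+o(1))\sigma$.

Let $\|\psi\|$ be the distance from $\psi$ to the integers. A coarse cell is matched to only one fine cell. We claim that the mismatched part of the $j$-th coarse cell has length at least
\begin{equation}\label{eq:loss}
\frac1{\sigma_j}\int_{\psi_j}^{\psi_{j+1}}\|\psi\|\,d\psi+\frac{\sigma_j}2 .
\end{equation}
If $(\psi_j,\psi_{j+1})$ contains no integer, the fine grid cuts the cell into two pieces. The smaller one has length $\|(\psi_j+\psi_{j+1})/2\|+\sigma_j/2$, and the claim follows because $\|\cdot\|$ is concave between integers. Otherwise \eqref{eq:loss} is at most $\sigma_j$, and the claim follows because the cell has length $1+\sigma_j$.

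The function $\|\cdot\|$ has mean $1/4$, and $\psi$ runs through $(1+o(1))n\sigma\to\infty$ periods. So the sum of \eqref{eq:loss} over the window is $(1+o(1))n(1/4+\sigma/2)$. The window itself has length $(1+o(1))n(1+\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
By Proposition~\ref{prop:spread}, both initializations are w.h.p.\ spread. By Theorem~\ref{thm:regions} and Proposition~\ref{prop:trap}, they converge to anchored fixed points determined by their configurations. If $M=1$ there is only one configuration. If $M\ge2$, apply Propositions~\ref{prop:fluct} and~\ref{prop:phase}.
\end{proof}

\section{Mixtures of Gaussians and other examples}\label{sec:examples}

We return to the model of \citet{BML09}. Let $\varphi$ be the standard normal density, and let $f(x)=\sum_{l=1}^Kw_l\varphi(x-\mu_l)$ with $0=\mu_1<\dots<\mu_K$. All weights are at least a fixed $w_{\min}>0$. The \emph{gaps} are the numbers $\mu_{l+1}-\mu_l$. The next result says that the clusters seen by $k$-means are the single linkage clusters of the means at scale $\sqrt{24\log k}$.

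\begin{corollary}[Gaussian mixtures]\label{cor:gauss}
Fix $\eta\in(0,1)$ and let $\mu_K\lesssim1$. Suppose that $M-1$ gaps are larger than $(1+\eta)\sqrt{24\log k}$, and that all others are smaller than $(1-\eta)\sqrt{24\log k}$. Then Theorems~\ref{thm:regions} and~\ref{thm:stability} apply. If $M\ge2$, there are at least $(1-o(1))k^{M-1}/(M-1)!$ strict local minima. If $M=1$ and $k$ is large, $k$-means converges to the global optimum from every initialization.
\end{corollary}

\begin{proof}
Let $\mu$ denote the mean of the component that generated a point $x$. Then $V'=x-\mathbb E[\mu|x]$ and $V''=1-\Var(\mu|x)$, and for $n\ge3$ the function $-V^{(n)}$ is the $n$-th conditional cumulant of $\mu$. Also $V(x)=t^2/2+O(1)$, where $t$ is the distance from $x$ to the nearest mean $\mu_*$. This gives Assumption~\ref{ass:smooth}.

Put $\eps=\eta$ and $T=\sqrt{6\log k}$. The set $\{k^{-3-\eps}\le f\le k^{-3+\eps}\}$ is contained in $\{|t/T-1|\le\eta/3\}$. The latter set consists of two intervals in each large gap, one to the left of $\mu_1$, and one to the right of $\mu_K$. On it, every mean satisfies
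\[
(x-\mu_l)^2-t^2\ge\tfrac\eta3(\mu_l-\mu_*)^2 .
\]
This is clear if $\mu_l$ and $\mu_*$ are on the same side of $x$. Otherwise it follows from $|\mu_l-\mu_*|\ge2(1+\eta)T$. The conditional probability of $\mu_l$ is thus at most $e^{-\eta(\mu_l-\mu_*)^2/6}/w_{\min}$. Hence $V'=x-\mu_*+O(1)$ and $V''=O(1)$ on these $2M$ intervals. Each contains exactly one flank, and Assumption~\ref{ass:regular} holds with $\Lambda=T/2$. Outside $[\mu_1,\mu_K]$ we have $|V'|\ge t$, which gives the tail condition of Theorem~\ref{thm:unique}.

Here all $Z_i$ are $\approx1$. So every configuration with $\min_ik_i\ge k/\log k$ belongs to a spread initialization: space the centers equally with respect to $G$. There are $(1-o(1))k^{M-1}/(M-1)!$ such configurations.
\end{proof}

\begin{corollary}[The last spurious optimum]\label{cor:last}
Let $\Delta$ be the largest gap, and let $k^*$ be the supremum of the $k$ for which $k$-means has more than one fixed point. As $\Delta\to\infty$, uniformly over mixtures with weights at least $w_{\min}$,
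\[
\log k^*=(1+o(1))\,\Delta^2/24 .
\]
\end{corollary}

\begin{proof}
Fix $\alpha\in(0,1)$, and note that $\mu_K\le\Delta/w_{\min}$. For all $k$ with $\alpha\sqrt{24\log k}\ge\Delta$, Corollary~\ref{cor:gauss} applies with $M=1$. Conversely, there are at most $1/w_{\min}$ gaps. So we can choose $k$ with $\sqrt{24\log k}\in[\alpha\Delta,\Delta]$ such that this number is at relative distance at least $\eta(\alpha,w_{\min})>0$ from all of them. For this $k$, Corollary~\ref{cor:gauss} applies with $M\ge2$. Now let $\alpha\to1$.
\end{proof}

\begin{corollary}[Uniqueness without log-concavity]\label{cor:fixed}
Let $f=e^{-V}$ be a fixed smooth positive density. Suppose that all derivatives of $V$ grow at most polynomially, and that for some $a\ge1$ we have $xV'(x)\asymp|x|^a$ and $V''(x)=O(|x|^{a-2})$ as $|x|\to\infty$. Then for all large $k$, the algorithm has one fixed point and converges to it from every initialization.
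\end{corollary}

\begin{proof}
For large $k$ we have $M=1$, and the flanks lie at $|x|\asymp(\log k)^{1/a}$. The hypotheses of Theorem~\ref{thm:unique} hold with $\Lambda$ a small multiple of $(\log k)^{1-1/a}$.
\end{proof}

This covers every finite Gaussian mixture, with arbitrary weights and variances, because a single component dominates in each tail.

Finally, any regular level of a density $p$ as in Corollary~\ref{cor:fixed} can be made the relevant one. Let $\tau\in(0,\max p)$ be a regular value of $p$. Take $f\propto p^n$ and $k=\lceil(\max p/\tau)^{n/3}\rceil$, with $n\to\infty$. Then $V=n\log(\max p/p)+O(\log n)$, where the last term does not depend on $x$. For small $\eps$ both assumptions hold, with $\Lambda\asymp n\asymp\log k$, and $M$ is the number of components of $\{p\ge\tau\}$. Some of these components may have probability tending to $0$ under $f$. By Theorem~\ref{thm:stability}, they destabilize the whole clustering all the same.

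\section{Conclusions and outlook}

For the idealized algorithm, stability tests whether the global optimum is unique. For the actual algorithm, on the line and with many centers, it tests whether a level set of the density is connected. This confirms the view of \citet{BML09} that local optima carry information about clusters, and it turns their configurations into an exact description of regions of attraction. It also shows the limit of that view. The level sinks as $k$ grows, so the clusters merge, and in the end the algorithm is stable again. In particular, the largest stable $k$ is not an estimate of the number of clusters unless the range of $k$ is restricted.

The proofs use no earlier result on $k$-means as a black box, but several tools are borrowed. Solving the fixed point equations from one end is Lloyd's second method \citep{Lloyd82}. The successive corrections in Proposition~\ref{prop:normal} follow the averaging method for maps close to the identity \citep{Nei84,BG94}. Identity \eqref{eq:form} is the usual ground state transform. Deducing uniqueness from the local stability of all fixed points is familiar from the log-concave case; see \citet{BP25}. A continuous time version of $k$-means++ was used by \citet{MRS20}. Extra parameters are also known to remove bad optima for the EM algorithm \citep{ZXFD25,BB26}. There the mechanism involves fitted mixture weights, which $k$-means does not have.

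Our results are asymptotic in $k$, so they do not address a small number of superfluous centers. They leave open the critical levels at which two components merge, and with them the subexponential factor in $k^*$. We have not treated finite samples, nor uniformly drawn initial centers when $M\ge2$. In $\R^d$, the same heuristic suggests the level $k^{-(d+2)/d}$. Our proofs rely on the order of the line, however, and for $d\ge2$ we do not expect a configuration to determine a single local optimum.

\small
\begin{thebibliography}{99}

\bibitem[Arthur and Vassilvitskii(2007)]{AV07}
D.~Arthur and S.~Vassilvitskii. k-means++: the advantages of careful seeding. In \emph{SODA}, 2007.

\bibitem[Balanov and Bendory(2026)]{BB26}
A.~Balanov and T.~Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.

\bibitem[Ben-David et~al.(2006)]{BLP06}
S.~Ben-David, U.~von Luxburg, and D.~P\'al. A sober look at clustering stability. In \emph{COLT}, 2006.

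\bibitem[Ben-David et~al.(2007)]{BPS07}
S.~Ben-David, D.~P\'al, and H.~U. Simon. Stability of $k$-means clustering. In \emph{COLT}, 2007.

\bibitem[Benettin and Giorgilli(1994)]{BG94}
G.~Benettin and A.~Giorgilli. On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. \emph{J. Stat. Phys.}, 74, 1994.

\bibitem[Boutoille and Pag\`es(2025)]{BP25}
G.~Boutoille and G.~Pag\`es. Optimal Bregman quantization: existence and uniqueness of optimal quantizers revisited. arXiv:2506.01746, 2025.

\bibitem[Bubeck et~al.(2009)]{BML09}
S.~Bubeck, M.~Meil\u{a}, and U.~von Luxburg. How the initialization affects the stability of the $k$-means algorithm. arXiv:0907.5494, 2009.

\bibitem[Caglioti et~al.(2015)]{CGI15}
E.~Caglioti, F.~Golse, and M.~Iacobelli. A gradient flow approach to quantization of measures. \emph{Math. Models Methods Appl. Sci.}, 25, 2015.

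\bibitem[Du et~al.(2006)]{DEJ06}
Q.~Du, M.~Emelianenko, and L.~Ju. Convergence of the Lloyd algorithm for computing centroidal Voronoi tessellations. \emph{SIAM J. Numer. Anal.}, 44, 2006.

\bibitem[Fleischer(1964)]{Fle64}
P.~E. Fleischer. Sufficient conditions for achieving minimum distortion in a quantizer. \emph{IEEE Int. Conv. Rec.}, 1964.

\bibitem[Fort and Pag\`es(2002)]{FP02}
J.-C. Fort and G.~Pag\`es. Asymptotics of optimal quantizers for some scalar distributions. \emph{J. Comput. Appl. Math.}, 146, 2002.

\bibitem[Hartigan(1975)]{Har75}
J.~A. Hartigan. \emph{Clustering Algorithms}. Wiley, 1975.

\bibitem[Kieffer(1983)]{Kie83}
J.~C. Kieffer. Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. \emph{IEEE Trans. Inform. Theory}, 29, 1983.

\bibitem[Lloyd(1982)]{Lloyd82}
S.~P. Lloyd. Least squares quantization in PCM. \emph{IEEE Trans. Inform. Theory}, 28, 1982.

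\bibitem[von Luxburg(2010)]{Lux10}
U.~von Luxburg. Clustering stability: an overview. arXiv:1007.1075, 2010.

\bibitem[Makarychev et~al.(2020)]{MRS20}
K.~Makarychev, A.~Reddy, and L.~Shan. Improved guarantees for k-means++ and k-means++ parallel. In \emph{NeurIPS}, 2020.

\bibitem[Neishtadt(1984)]{Nei84}
A.~I. Neishtadt. The separation of motions in systems with rapidly rotating phase. \emph{J. Appl. Math. Mech.}, 48, 1984.

\bibitem[Panter and Dite(1951)]{PD51}
P.~F. Panter and W.~Dite. Quantization distortion in pulse-count modulation with nonuniform spacing of levels. \emph{Proc. IRE}, 39, 1951.

\bibitem[Qian et~al.(2020)]{QZC20}
W.~Qian, Y.~Zhang, and Y.~Chen. Structures of spurious local minima in $k$-means. arXiv:2002.06694, 2020.

\bibitem[Trushkin(1982)]{Tru82}
A.~V. Trushkin. Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions. \emph{IEEE Trans. Inform. Theory}, 28, 1982.

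\bibitem[Zhou et~al.(2025)]{ZXFD25}
M.~Zhou, W.~Xu, M.~Fazel, and S.~S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.

\end{thebibliography}
\end{document}
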